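# Sharp Variance Bounds on the Value of Perfect Information

Claude

*Autonomous unpublished manuscript*

We bound the expected value of perfect information by a multiple of the standard deviation $\sigma$ of the optimal return without that information. The return function is assumed jointly concave in the random variables and the decisions, with compact convex decision sets and a growth condition. For static problems, and for dynamic problems with independent periods, we determine the least multiplier for every square-integrable distribution. It may be infinite, as it is for the uniform distribution. For dependent periods with a sufficiently regular density, the square root of the Fisher information for scale is a valid multiplier. With $Q$ jointly normal random variables the sharp bound is $\sigma\sqrt{2Q}$, for any number of periods and any nonsingular covariance matrix. In the normal case we also show that the largest factor by which perfect information can multiply the variance of the return is asymptotic to $Q/\log Q$, and that a signal carrying $I$ nats is worth at most $\sigma\sqrt{2I}$. An explicit bound is obtained for differentiable, strictly increasing concave utility functions. The bounds are illustrated on a location problem.

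---

SUPPOSE that a decision $x\in K$ must be chosen before a random vector $r\in\mathbb R^Q$ is observed, and that it earns $f(r,x)$. Write $\bar r=Er$ and $\phi(r)=\max_{x\in K}f(r,x)$. With linear utility, the expected value of perfect information is

$$EVPI=Z_p-Z_n,\qquad Z_p=E\phi(r),\qquad Z_n=\max_{x\in K}Ef(r,x).$$

Let $\hat x$ attain $Z_n$, let $\psi=f(r,\hat x)$ be its return, and let $\sigma=\operatorname{sd}\psi$ be the standard deviation of that return.

When $f$ is jointly concave, so is $\phi$, and Jensen's inequality gives the bound $EVPI\le\phi(\bar r)-Z_n$ of Avriel and Williams [2]. Ziemba and Butterworth [15] treated concave utility. Huang, Vertinsky and Ziemba [8] refined the bounds by partitioning, and Maggioni, Allevi and Bertocchi [9] developed chains of multistage bounds. All of these require the solution of auxiliary programs. Other bounds use information about the whole decision set, such as its diameter when costs are linear (Aldridge [1]), or a sub-Gaussian parameter valid for every decision (Russo and Zou [12]).

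Theorems 8 and 10 of [8] bring in the variances of $\phi(r)$ and $\psi$, assuming that these two returns belong to one location-scale family. This suggests a question that does not seem to have been raised. *Does the variance of $\psi$ alone limit the value of perfect information?* An observer can estimate $\sigma$ from realized returns without knowing what any other decision would have earned.

Without joint concavity the answer is no. If $f(r,x)=rx$, $K=[0,1]$, and $r$ is normal with negative mean, then $\sigma=0$ while $EVPI>0$. With joint concavity, the answer depends only on the distribution of $r$, and we find the exact constant. Our bounds are obtained by bounding $\phi(\bar r)-Z_n$, so they do not improve on that number when it can be computed. They are the best possible among bounds proportional to $\sigma$.

The proofs shrink the random variables toward their means. Chatterjee [4] used a rescaling of this kind to prove lower bounds on the fluctuations of homogeneous functionals. Here the decisions move along with the random variables, and optimality takes the place of homogeneity.

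Throughout, $r$ takes values in a closed convex set $R$, the set $K$ is compact and convex, and $f$ is continuous and concave on $R\times K$. We impose the *growth condition*

$$|f(r,x)|\le w(r),\qquad Ew(r)^2<\infty,$$

where $w(r)$ is either $C(1+|r|)^k$ or $Ce^{k|r|}$, with $C\ge1$, and with $k\ge1$ in the first case and $k>0$ in the second. The constants $C$ and $k$ enter none of the bounds. We let $\bar x$ denote a maximizer of $f(\bar r,\cdot)$, and $\|\cdot\|$ the root mean square of a random variable.

Let $\mathcal G$ be the class of minima of finitely many affine functions. For $g\in\mathcal G$ put

$$Dg(r)=\lim_{t\downarrow0}\frac{g(r+t(\bar r-r))-g(r)}{t},$$

and define

$$\kappa(r)=\sup\{E\,Dg(r)\mid g\in\mathcal G,\ \operatorname{sd}g(r)\le1\}\in[0,\infty].\tag{1}$$

This number depends only on the distribution of $r$. It is evaluated in Section 2.

**LEMMA 1.** *Suppose $\kappa(r)<\infty$. If $g$ is continuous and concave on $R$ and satisfies the growth condition, then for $0\le t\le1$,*

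$$E[g(r+t(\bar r-r))-g(r)]\le t\,\kappa(r)\operatorname{sd}g(r).$$

*Proof.* For $g\in\mathcal G$, concavity bounds the left side by $tE\,Dg$, and $E\,Dg\le\kappa(r)\operatorname{sd}g$ by homogeneity. A general $g$ is the infimum on $R$ of countably many affine majorants. It is therefore the decreasing limit of functions $g_m\in\mathcal G$. Since $|g_m|\le|g|+|g_1|$, dominated convergence applies to both sides. ∎

The next lemma makes any member of $\mathcal G$ the optimal return of a stochastic linear program. Let $g=\min_j\ell_j$ with each $\ell_j$ affine. Let $j(r)$ be the least index for which $\ell_j(r)=g(r)$ and $Dg(r)=\ell_j(\bar r)-\ell_j(r)$. Put $p_j=P\{j(r)=j\}$ and $\ell_g=\sum_jp_j\ell_j$. The average $\ell_g$ is analogous to an optimality cut of Van Slyke and Wets [14].

**LEMMA 2.** *Let*

$$f_g(r,x)=\min_j[\ell_j(r)+x_j],\qquad K_B=\Big\{x\ \Big|\ \sum_jp_jx_j=0,\ |x_j|\le B\text{ for all }j\Big\}.$$

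(a) *The decision $x=0$ is optimal, with return $g(r)$.*

(b) *As $B\to\infty$, $\phi(r)$ increases to $\ell_g(r)$, and $EVPI$ increases to $\ell_g(\bar r)-Eg(r)=E\,Dg(r)$.*

*Proof.* (a) We have $f_g(r,x)\le g(r)+x_{j(r)}$, and $Ex_{j(r)}=0$.

(b) A minimum is at most an average, so $f_g(r,x)\le\ell_g(r)$. Equality holds at $x_j=\ell_g(r)-\ell_j(r)$, which is feasible when $B$ is large. Now use monotone convergence and $E\ell_{j(r)}(\bar r)=\ell_g(\bar r)$. ∎

**THEOREM 1.** *Let $r$ have any distribution with $E|r|^2<\infty$.*

(a) *If $\kappa(r)<\infty$, then $EVPI\le\phi(\bar r)-Z_n\le\kappa(r)\,\sigma$.*

(b) *The supremum of $EVPI$ over all problems having an optimal decision with $\sigma\le1$ is $\kappa(r)$, whether finite or infinite.*

*Proof.* (a) Put $x_t=(1-t)\hat x+t\bar x$. Joint concavity, Lemma 1, and the optimality of $\hat x$ give, in turn,

$$\begin{aligned}(1-t)Z_n+t\phi(\bar r)&\le Ef(r+t(\bar r-r),x_t)\\&\le Ef(r,x_t)+t\kappa(r)\operatorname{sd}f(r,x_t)\\&\le Z_n+t\kappa(r)\operatorname{sd}f(r,x_t).\end{aligned}$$

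Subtract $Z_n$, divide by $t$, and let $t\downarrow0$. By dominated convergence, $\operatorname{sd}f(r,x_t)\to\sigma$.

(b) This follows from (a), (1), and Lemma 2. ∎

*Remark 1.* Let $r$ be a nondegenerate scalar whose support has a finite lower endpoint $a$, and put $P_\varepsilon=P\{r<a+\varepsilon\}$. For $g(r)=\min(0,r-a-\varepsilon)$ and small $\varepsilon$,

$$E\,Dg\ge(\bar r-a-\varepsilon)P_\varepsilon,\qquad\operatorname{sd}g\le\varepsilon P_\varepsilon^{1/2}.$$

Hence $\kappa(r)=\infty$ if $P_\varepsilon/\varepsilon^2$ is unbounded as $\varepsilon\downarrow0$. No bound proportional to $\sigma$ exists for uniform, exponential, or nondegenerate finitely supported scalar distributions.

## 1. THE DYNAMIC CASE WITH INDEPENDENT RANDOM VARIABLES

There are now $N$ periods. In period $i$ a decision $x_i\in K_i$ is taken, after which a random vector $r_i$ is observed. Write $r^i=(r_1,\dots,r_i)$, $x^i=(x_1,\dots,x_i)$, $r=r^N$, and $K=K_1\times\dots\times K_N$. The total dimension of $r$ is still $Q$.

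A *policy* is a Borel map $y:\mathbb R^Q\to K$ whose $i$th component depends only on $r^{i-1}$. We let $Z_n$ be the maximum of $Ef(r,y(r))$ over policies. From now on $y$ denotes any optimal policy, $\psi=f(r,y(r))$, and $\sigma=\operatorname{sd}\psi$. The definitions of $\phi$, $Z_p$ and $EVPI$ are unchanged.

In this section the $r_i$ are independent and $R=R_1\times\dots\times R_N$.

**THEOREM 2.** *Let $\kappa_*=\big[\sum_i\kappa(r_i)^2\big]^{1/2}$.*

(a) *If $\kappa_*<\infty$, then $EVPI\le\phi(\bar r)-Z_n\le\kappa_*\sigma$.*

(b) *No smaller constant is valid, even for problems in which all decisions are taken in the first period. In particular, $\kappa(r)=\kappa_*$.*

The proof uses a comparison lemma that will be needed again in Section 4. A *comparison path* is a pair $(r',x')$ with values in $R\times K$ such that $r_i'$ is a function of $r^i$, $x_i'$ is a function of $r^{i-1}$, and $Ew(r')^2<\infty$. Put

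$$h_t=(1-t)(r,y(r))+t(r',x').$$

Let $E_i$ denote expectation over $r_i$ with $r^{i-1}$ fixed.

**LEMMA 3.** *Suppose there are square-integrable functions $c_i(r^{i-1})\ge0$ such that*

$$E_i[g((1-t)r_i+tr_i')-g(r_i)]\le t\,c_i\operatorname{sd}g(r_i)\tag{2}$$

*for all $t\in[0,1]$ and all continuous concave $g$ on $R_i$ bounded in absolute value by a multiple of $w$. Then*

$$Ef(r',x')-Z_n\ \le\ \limsup_{t\downarrow0}\frac{Ef(h_t)-Z_n}{t}\ \le\ \sigma\Big(\sum_iEc_i^2\Big)^{1/2}.\tag{3}$$

*Proof.* The first inequality follows from concavity. For the second, define $V_N=f$ and

$$V_{i-1}(r^{i-1},x^{i-1})=\max_{x_i\in K_i}E_iV_i(r^i,x^i),$$

so that $V_0=Z_n$. Applying the formula for $w$ to subvectors, we have $w(a,b)\le w(a)w(b)$. By induction, each $V_i$ is continuous, concave, and bounded in absolute value by a multiple of $w(r^i)$.

The values $M_i$ of $V_i$ along the policy $y$ form a supermartingale with $EM_N=M_0$, and hence a martingale. If $s_i$ is the conditional standard deviation of $M_i$ given $r^{i-1}$, then $\sum_iEs_i^2=\sigma^2$.

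Let $h_t^i$ consist of the first $i$ periods of $h_t$. Let $g_{i,t}(z)$ be the value of $V_i$ at $h_t^i$ after the period-$i$ observation has been replaced by $z$. This concave function is determined by $r^{i-1}$, and

$$V_i(h_t^i)=g_{i,t}((1-t)r_i+tr_i'),\qquad V_{i-1}(h_t^{i-1})\ge E_i\,g_{i,t}(r_i).$$

Let $s_{i,t}$ be the conditional standard deviation of $g_{i,t}(r_i)$. By (2),

$$EV_i(h_t^i)-EV_{i-1}(h_t^{i-1})\le tE[c_is_{i,t}].$$

Summing over $i$ gives $Ef(h_t)-Z_n\le t\sum_iE[c_is_{i,t}]$.

As $t\downarrow0$, $g_{i,t}(r_i)\to M_i$ pointwise. The convergence is dominated by a multiple of $[w(r^{i-1})+w(r'^{\,i-1})]\,w(r_i)$, which is square integrable by independence. Thus $\|s_{i,t}-s_i\|\to0$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 2.* (a) Take $(r',x')=(\bar r,\bar x)$. By Lemma 1, (2) holds with $c_i=\kappa(r_i)$.

(b) Take $g(r)=\sum_ia_ig_i(r_i)$, where $g_i\in\mathcal G$, $\operatorname{sd}g_i(r_i)\le1$, $a_i\ge0$, and $\sum_ia_i^2=1$. Then $g\in\mathcal G$, $\operatorname{sd}g\le1$, and $E\,Dg=\sum_ia_iE\,Dg_i$. Taking suprema gives $\kappa(r)\ge\kappa_*$. A static problem is a dynamic problem in which $K_2,\dots,K_N$ are single points. Theorem 1(b) and part (a) now give both assertions. ∎

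## 2. THE DYNAMIC CASE WITH DEPENDENT RANDOM VARIABLES

We now allow dependence between periods. Assume that $r$ has a density $p$, and that $\sqrt p$ is locally absolutely continuous along almost every open ray from $\bar r$. Define

$$S(r)=Q+(r-\bar r)\cdot\nabla\log p(r),\qquad J=ES(r)^2,$$

where the derivative is taken along the ray and $S=0$ where $p=0$. Thus $J$ is the Fisher information for a change of scale about the mean.

**THEOREM 3.** *Suppose $J<\infty$.*

(a) *For any number of periods, $EVPI\le\phi(\bar r)-Z_n\le\operatorname{cov}(\psi,S)\le\sqrt J\,\sigma$.*

(b) *We have $E\,Dg=E[gS]$ for $g\in\mathcal G$. If $S$ agrees almost surely with a finite concave function on the interior of $R$, then $\kappa(r)=\sqrt J$, and the constant in* (a) *is best possible.*

(c) *If $r$ is normal with nonsingular covariance matrix, then*

$$EVPI\le\sigma\sqrt{2Q},\tag{4}$$

*and the constant is best possible for every $Q$.*

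*Proof.* (a) Translate so that $\bar r=0$. Put $\rho=\sqrt p$ and $U_\tau h(r)=e^{Q\tau/2}h(e^\tau r)$. The $U_\tau$ form a strongly continuous group of isometries of $L^2(dr)$, and $(U_\tau\rho)^2$ is the density of $e^{-\tau}r$. Differentiating along rays gives, as $\tau\downarrow0$,

$$\frac{U_\tau\rho-\rho}{\tau}=\frac1\tau\int_0^\tau U_s(S\rho/2)\,ds\longrightarrow S\rho/2\quad\text{in }L^2(dr).$$

Suppose functions $a_\tau$ satisfy $\|a_\tau(r)-a(r)\|\to0$ and $\|a_\tau(e^{-\tau}r)-a(r)\|\to0$, where $\|a(r)\|<\infty$. Then both $a_\tau\rho$ and $a_\tau U_\tau\rho$ tend to $a\rho$ in $L^2(dr)$. Hence

$$\frac{E[a_\tau(e^{-\tau}r)-a_\tau(r)]}{\tau}=\int(a_\tau U_\tau\rho+a_\tau\rho)\frac{U_\tau\rho-\rho}{\tau}\,dr\longrightarrow E[aS].\tag{5}$$

Taking $a_\tau=1$ shows that $ES=0$.

Now put $1-t=e^{-\tau}$ and

$$y_\tau(r)=(1-t)y(e^\tau r)+t\bar x,\qquad a_\tau(r)=f(r,y_\tau(r)).$$

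The map $y_\tau$ is a policy, so $Ea_\tau(r)\le Z_n$. Also $a_\tau(e^{-\tau}r)=f(h_t)$, where $h_t=(1-t)(r,y(r))+t(\bar r,\bar x)$.

We check the hypotheses of (5) with $a=\psi$. First, $f(h_t)\to\psi$ pointwise. Second, dilation is continuous in $L^2_{\rm loc}(dr)$ and $r$ has a density, so $y_\tau(r)\to y(r)$ in probability. Consequently $a_\tau(r)\to\psi$ in probability. Both families are dominated by $w(r)$, so both converge in mean square.

Concavity and (5) now give

$$\phi(\bar r)-Z_n\le\limsup_{t\downarrow0}\frac{Ef(h_t)-Z_n}{t}\le E[\psi S]\le\sqrt J\,\sigma.\tag{6}$$

The last step is the Cauchy–Schwarz inequality, as in the Cramér–Rao bound.

(b) Taking $a_\tau=g$ in (5) gives $E\,Dg=E[gS]$, so $\kappa(r)\le\sqrt J$. If $S$ is concave, choose $g_m\in\mathcal G$ decreasing to $S$ on the interior of $R$. Then $\|g_m-S\|\to0$ by dominated convergence, and $E\,Dg_m/\operatorname{sd}g_m\to\sqrt J$. Apply Theorem 1(b).

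(c) With covariance matrix $\Sigma$, we have $S=Q-(r-\bar r)^{\mathsf T}\Sigma^{-1}(r-\bar r)$. This function is concave, and its variance is $2Q$. ∎

Part (b) also evaluates the following scalar constants. Each is unchanged by a change of location or scale, and independent variables combine by Theorem 2.

| Distribution | $S(r)$ in standard form | $\kappa^2$ |
|---|---|---|
| Normal | $1-r^2$ | $2$ |
| Laplace | $1-\lvert r\rvert$ | $1$ |
| Gamma, shape $\alpha>2$ | $2\alpha-r-\alpha(\alpha-1)/r$ | $2\alpha/(\alpha-2)$ |
| Beta$(\alpha,\alpha)$, $\alpha>2$ | $2\alpha-1-(\alpha-1)/[2r(1-r)]$ | $(2\alpha-1)/(\alpha-2)$ |

To illustrate (4), let $f(r,x)=-|r-x|$, with $r$ standard normal and $K$ a ball centered at the origin. This is a location problem, and for $Q=1$ it is a newsvendor problem with equal shortage and surplus costs. Here $\hat x=0$ and $\sigma^2=Q-(E|r|)^2$. As the ball grows, $EVPI\to E|r|$. For $Q=1,2,10$ these limits are $0.798$, $1.253$, $3.084$, while (4) gives $0.853$, $1.310$, $3.121$.

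*Remark 2.* When $J<\infty$, part (b) identifies $\kappa(r)$ as the norm of the mean-square projection of $S$ onto the closure of the cone $\mathcal G$. A related projection of a score function, onto monotone functions, is used for estimation by Feng et al. [7].

*Remark 3.* Dependence can remove the growth in $Q$. For a multivariate Student distribution with $\nu>2$ degrees of freedom, $(Q-S)/(Q+\nu)$ has the Beta$(Q/2,\nu/2)$ distribution. Hence $J=2Q\nu/(Q+\nu+2)$, and $EVPI\le\sigma\sqrt{2\nu}$ in every dimension.

*Remark 4.* Inequality (4) can also be read as $\sigma^2\ge EVPI^2/(2Q)$. If the value of information grows in proportion to the number of normal variables, then the variance of every optimal policy grows at least in that proportion.

## 3. THE VARIANCE OF THE INFORMED RETURN IN THE NORMAL CASE

In this section and the next, $r$ is normal with nonsingular covariance matrix, so $R=\mathbb R^Q$. The comparison of risk-averse and risk-neutral decision makers in [8] turns on whether $\operatorname{var}\phi(r)\le\operatorname{var}\psi$. We now determine how badly this inequality can fail.

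**THEOREM 4.** *Let $\Gamma_Q$ be the supremum of $\operatorname{var}\phi(r)/\sigma^2$ over all problems with $Q$ normal variables, any number of periods, and an optimal policy with $\sigma>0$. Then*

$$\Gamma_Q=(1+o(1))\,Q/\log Q\qquad(Q\to\infty).$$

*The same asymptotic value is obtained from static problems alone.*

*Proof.* Put $d=\sqrt{2Q}$. Let $G$ be a standard normal scalar with distribution function $\Phi$.

*Upper bound.* Normalize so that $Z_n=0$ and $\sigma=1$. Ehrhard's inequality [6] states that $\Phi^{-1}(P\{r\in A\})$ is concave under Minkowski combinations of convex sets $A$. Apply it to the level sets of $\phi$, as in Paouris and Valettas [10]. It shows that the nondecreasing function

$$q(s)=\sup\{z\mid P\{\phi(r)\ge z\}\ge\Phi(-s)\}$$

is concave. Moreover, $q(G)$ has the distribution of $\phi(r)$.

A closed convex set missing $\bar r$ has probability less than $1/2$. Thus $q(0)\le\phi(\bar r)$, which is at most $d$ by Theorem 3. Since $\phi(r)\ge\psi$, the negative part of $q(G)$ satisfies $\|q(G)_-\|\le1$.

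Let $\varepsilon=(\log Q)/Q$ and define $a$ by $\Phi(-a)=\varepsilon$, so that $a\sim\sqrt{2\log Q}$. Monotonicity and $\|q(G)_-\|\le1$ give $q(-a)\ge-\varepsilon^{-1/2}$. By concavity,

$$|q(s)-q(0)|\le|s|\,(d+\varepsilon^{-1/2})/a\qquad(s\ge-a).$$

For $s<-a$ we have $0\le q(0)-q(s)\le d+q(s)_-$. Therefore

$$\operatorname{sd}\phi(r)\le\|q(G)-q(0)\|\le\frac{d+\varepsilon^{-1/2}}{a}+d\varepsilon^{1/2}+1=(1+o(1))\sqrt{Q/\log Q}.$$

*Lower bound.* By an affine change of variables, take $r$ standard normal, and let $r_{(1)}$ be its first coordinate. Fix $0<\eta<1/2$ and put

$$g_0(r)=\frac{Q-|r|^2}{d},\qquad\lambda=\frac{(1-2\eta)d}{\sqrt{2\log Q}},\qquad L(r)=(1-\eta)d+\lambda r_{(1)}.$$

Then $Eg_0=0$, $Eg_0^2=1$, and $Eg_0^4\le15$. Choose $g_1\in\mathcal G$ with $\|g_1-g_0\|\le1/Q$, and let $g=\min(g_1,L)\in\mathcal G$. We have

$$(g_0-L)_+\le(g_0-\eta d)_++\lambda\big(-r_{(1)}-\sqrt{2\log Q}\big)_+.$$

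Using $E(G-s)_+^2\le e^{-s^2/2}$ for $s\ge0$, we obtain

$$\delta\equiv\|g-g_0\|\le\frac1Q+\frac{\sqrt{15}}{\eta d}+\frac{\lambda}{\sqrt Q}\longrightarrow0.$$

Write $\ell_g(r)=\beta+b\cdot r$. Since $S=d\,g_0$, Lemma 2 and Theorem 3(b) give

$$\beta=Eg+d\,E[gg_0]=(1+o(1))d.$$

Integration by parts gives $b=E\nabla g=E[g\,r]=E[(g-g_0)r]$, so $|b|\le\delta$.

Consider the static problem with return $\min\{f_g(r,x),L(r)\}$ and decision set $K_B$. This return equals $g$ at $x=0$ and never exceeds $f_g$. Thus $x=0$ is optimal, and $\sigma=\operatorname{sd}g\to1$ as $Q\to\infty$.

As $B\to\infty$, the informed return tends in mean square to $L-(L-\ell_g)_+$. The variable $L-\ell_g$ is normal with mean $-(\eta+o(1))d$ and standard deviation $\lambda+o(1)$. Since $d/\lambda\to\infty$, we have $\|(L-\ell_g)_+\|=o(\lambda)$. For sufficiently large $B$, therefore,

$$\operatorname{var}\phi(r)\ge(1-o(1))\lambda^2=(1-o(1))(1-2\eta)^2Q/\log Q.$$

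Let $\eta\downarrow0$. ∎

## 4. THE NORMAL CASE WITH IMPERFECT INFORMATION

Suppose that a signal $\xi$ is received before the first period, and that the policy may depend on it. The *value* of the signal is the resulting increase in maximum expected return. Let $I$ be the mutual information between $\xi$ and $r$, in nats.

For a single concave function of normal variables, Chen [5, Theorem 2] proved that the upper tail is sub-Gaussian with the function's own variance as parameter. He thereby sharpened an inequality of [10]. His result is the case of part (a) below in which $K$ is a single point. We show that the variance of one optimal policy controls every policy.

**THEOREM 5.** *Let $r$ be normal with nonsingular covariance matrix.*

(a) *For every policy $y'$ and every $\theta>0$,*

$$E\exp\{\theta[f(r,y'(r))-Z_n]\}\le\exp(\theta^2\sigma^2/2).$$

(b) *The value of any signal is at most $\sigma\sqrt{2\min(I,Q)}$.*

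*Proof.* (a) A lower triangular affine change of variables makes $r$ standard normal. It preserves concavity, the growth condition, and the information available in each period. By inserting periods with one-point decision sets, we may assume that every $r_i$ is scalar.

Define $W_N=f$ and

$$W_{i-1}(r^{i-1},x^{i-1})=\max_{x_i\in K_i}\theta^{-1}\log E_i\exp\{\theta W_i(r^i,x^i)\}.$$

Concavity and the compactness of $K$ give $f(r,x)\le C'(1+|r|)$ for some $C'$. Hence the $W_i$ are finite and continuous. They are concave by Prékopa's theorem [11] that marginals of log-concave functions are log-concave.

The maximum of $E\exp\{\theta f(r,y'(r))\}$ over policies is $e^{\theta W_0}$. It is attained by a policy $y^*$ that selects maximizers in the recursion. We must show that $W_0\le Z_n+\theta\sigma^2/2$.

Let $\mu^*$ have density $\exp\{\theta[f(r,y^*(r))-W_0]\}$ with respect to the standard normal distribution. Under $\mu^*$, the conditional distribution of $r_i$ given the past has density $\exp\{\theta(W_i-W_{i-1})\}$ with respect to the standard normal, with $W_i$ and $W_{i-1}$ evaluated along $y^*$. This density is positive, continuous, and log-concave in $r_i$.

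Let $T_i$ be the increasing map carrying the standard normal to this conditional distribution. Caffarelli's theorem [3] states that the monotone map to a distribution with log-concave density relative to the standard normal is a contraction. Thus $T_i$ is continuously differentiable, with $0<T_i'\le1$.

Following the coordinatewise construction of Talagrand [13], put $r_i'=T_i(r_i;r'^{\,i-1})$ and $x'=y^*(r')$. Then $r'$ has distribution $\mu^*$. Since the density of $\mu^*$ grows at most exponentially, $Ew(r')^2<\infty$. So $(r',x')$ is a comparison path.

Fix the past and write $v(z)=T_i(z)-z$, so that $-1<v'\le0$. Let $H_i$ be the relative entropy of the conditional distribution with respect to the standard normal. A change of variables and integration by parts give

$$H_i=E_i\big[\tfrac12v^2+v'-\log(1+v')\big]\ge\tfrac12E_i[v^2+v'^2].$$

Integration by parts also gives

$$E_i[r_iv-v']=0,\qquad E_i(r_iv-v')^2=E_i[v^2+v'^2].$$

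For concave $g$ satisfying the growth condition, it follows that

$$E_i[g(r_i+tv)-g(r_i)]\le tE_i[g'v]=tE_i[g\cdot(r_iv-v')]\le t\sqrt{2H_i}\,\operatorname{sd}g(r_i).$$

Thus (2) holds with $c_i=\sqrt{2H_i}$.

By the chain rule, $\sum_iEH_i$ is the relative entropy $H$ of $\mu^*$. By the definition of $\mu^*$, it equals $\theta[Ef(r',x')-W_0]$, which is finite. Lemma 3 now yields

$$W_0=Ef(r',x')-H/\theta\le Z_n+\sigma\sqrt{2H}-H/\theta\le Z_n+\theta\sigma^2/2.$$

(b) We use the entropy argument of Russo and Zou [12]. Let $X=f(r,y_\xi(r))-Z_n$, where $y_\xi$ is the policy followed on receiving $\xi$. Let $E^0$ denote expectation when $\xi$ and $r$ are made independent. The variational inequality for relative entropy and part (a) give

$$\theta EX\le I+\log E^0e^{\theta X}\le I+\theta^2\sigma^2/2.$$

Optimizing over $\theta$ gives $EX\le\sigma\sqrt{2I}$. Also $EX\le EVPI\le\sigma\sqrt{2Q}$. ∎

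*Remark 5.* Learning which of $m$ cells of a partition contains $r$ is worth at most $\sigma\sqrt{2\log m}$. This holds whatever the shapes of the cells, the dimension, and the number of decisions.

*Remark 6.* Equality holds in (a) when $f$ is affine in $r$ and independent of $x$. Bound (b) is sharp for perfect information, but we do not determine its best constant for finite $I$. In the location problem of Section 2, a normal signal with posterior covariance $e^{-2}$ times the identity has $I=Q$. Its value tends to $(1-e^{-1})E|r|$ as $K$ grows. Since $E|r|\sim\sqrt Q$ and $\sigma^2\to1/2$, this is asymptotically the fraction $1-e^{-1}$ of the bound.

## 5. THE DYNAMIC CASE WITH CONCAVE UTILITY

Let $u$ be a utility function. In this section $y$ maximizes expected utility and $\psi=f(r,y(r))$. The value of perfect information is the largest price the decision maker would pay:

$$EVPI=\sup\{v\mid Eu(\phi(r)-v)\ge Eu(\psi)\}.$$

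The mean-variance results of [8] require a common location-scale family for $\phi(r)$ and $\psi$. The following bound needs no such assumption, and it involves only the distribution of $\psi$ and the constant found above.

**THEOREM 6.** *Suppose that*

(i) *$u$ is strictly increasing, concave, and differentiable on $\mathbb R$, and $u\circ f$ satisfies the growth condition; and*

(ii) *either the hypotheses of Theorem* 2(a) *hold and $\Lambda=\kappa_*$, or those of Theorem* 3 *hold and $\Lambda=\sqrt J$.*

*Then*

$$0\le EVPI\le\Lambda\,\frac{\operatorname{sd}u(\psi)}{Eu'(\psi)}.$$

*Proof.* The lower bound holds because $\phi(r)\ge\psi$. Let $m=u^{-1}(Eu(\psi))$ and $\bar\phi=\phi(\bar r)$. Jensen's inequality gives $EVPI\le\bar\phi-m$, as in [15].

The function $u\circ f$ is jointly concave, and $y$ is optimal for it. Apply (3) or (6) to this function, with $h_t=(1-t)(r,y(r))+t(\bar r,\bar x)$. Since $f(h_t)\ge\psi+t(\bar\phi-\psi)$, we obtain

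$$\limsup_{t\downarrow0}E\,\frac{u(\psi+t(\bar\phi-\psi))-u(\psi)}{t}\le\Lambda\operatorname{sd}u(\psi).$$

As $t$ decreases from $1$ to $0$, the quotient increases from the integrable variable $u(\bar\phi)-u(\psi)$ to $u'(\psi)(\bar\phi-\psi)$. By monotone convergence,

$$E[u'(\psi)(\bar\phi-\psi)]\le\Lambda\operatorname{sd}u(\psi).$$

Concavity gives

$$u'(\psi)(\bar\phi-\psi)\ge u'(\psi)(\bar\phi-m)+u(m)-u(\psi),$$

and $E[u(m)-u(\psi)]=0$. Hence $(\bar\phi-m)\,Eu'(\psi)\le\Lambda\operatorname{sd}u(\psi)$. ∎

*Remark 7.* Linear $u$ is allowed, so $\Lambda$ cannot be reduced over this class of utilities in the cases where Theorems 2 and 3 are sharp. If $u(z)=-e^{-\gamma z}$ with $\gamma>0$, $r$ is normal, and $|f|$ grows at most linearly, the bound is $\sqrt{2Q}/\gamma$ times the coefficient of variation of $e^{-\gamma\psi}$.
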